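# Hidden convexity in distributionally robust control with nonlinear policies and symmetric constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider output feedback control of a linear system that starts at rest and is driven by zero-mean disturbances of which only the covariance is known. The aim is to minimize the worst-case probability that, at some time during a mission, the state and input leave a closed, convex, origin-symmetric set that bounds the input. All deterministic causal policies, linear or not, are allowed. We prove that this problem is equivalent to a convex program in one matrix, whose feasibility test is a deterministic robust control problem. The reason is geometric: the ellipsoids of disturbance sequences that some causal policy can withstand correspond to a convex set of matrices. For stabilisable and detectable systems with white disturbances, we deduce that a single policy, independent of the mission length and the noise level, is asymptotically optimal for long missions. For unstable systems with no poles on the unit circle and a regular filtering problem, we obtain a separation principle in the limit of loose state bounds. The optimal failure rate is then approached by a Kalman filter, a second linear filter and a static nonlinearity. With one unstable pole, both the rate and the controller are explicit.

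## I. Introduction

The disturbances acting on a constrained system are often known only through their first two moments. In this article we study the linear system

$$x_{t+1}=Ax_t+Bu_t+Cw_t,\qquad y_t=Dx_t+Ew_t,\qquad x_0=0, \tag{$\mathcal S$}$$

with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^p$, disturbance $w_t\in\mathbb R^d$ and measurement $y_t\in\mathbb R^r$. Van Parys, Kuhn, Goulart and Morari [19] proposed to impose probabilistic constraints on such a system for every disturbance distribution with the given moments. They posed the design problem over all causal policies, set that problem aside as out of reach, and solved it over affine policies. This leaves open what the best possible guarantee is and what kind of controller achieves it.

We address both questions for the requirement that $(x_t,u_t)$ remain in a symmetric convex set $\mathbb X$ throughout a mission. Two lines of earlier work are closest to ours.

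*Affine policies:* Affine policies are known to be optimal in several unconstrained linear quadratic problems with distributional ambiguity [13], [17], and in certain problems with affine rewards and decomposable action sets [12]. Work on distributionally robust chance constraints adopts them as a restriction [14], [16], [19]. A guarantee for a whole mission is then usually obtained by adding stagewise bounds [14]. Section V shows that both steps can be costly.

*Adjustable uncertainty sets:* Moment duality turns a sharp Chebyshev bound into a search for an ellipsoid [20], [22]. In a control problem, the ellipsoid and the policy must therefore be chosen together. Zhang et al. [24] obtain convex programs of this kind when the uncertainty set is a product over stages of affine images of fixed sets and the policy is affine in the underlying variable. Here the ellipsoids couple all stages, the policy is unrestricted, and the measurements are partial.

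We prove three results.

*Convexity:* The matrices $M$ for which some causal policy satisfies the constraints whenever $w^\top Mw<1$ form a convex set (Theorem II.2). Averaging two policies does not prove this, since each is safe only on its own ellipsoid. We instead split the disturbance causally between the two ellipsoids, which linear maps cannot do in general. It follows that the finite horizon problem over all policies is a convex program (Theorem III.1).

*Stationarity:* For a stabilisable and detectable system with white disturbances of variance $\sigma^2$, there is an optimal failure rate $\rho^\star$. One policy fails within $N$ steps with probability at most $\rho^\star\sigma^2N$, for all $N$ and $\sigma$. Policies tailored to $N$ and $\sigma$ do no better as $N\to\infty$ (Theorem IV.1).

*Separation:* For unstable systems with bounded inputs, under a regularity assumption and in the limit of loose state bounds, the problem reduces to the choice of one matrix whose size is the number of unstable poles. Time-invariant controllers of an explicit form approach the optimal rate (Theorem V.1).

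These results concern zero-mean disturbances, deterministic policies and one joint chance constraint. The stagewise constraints and expected quadratic cost of [19] are not treated. Our convex program contains a robust control problem as its feasibility test, and we do not claim that it is efficiently solvable in general.

*Outline:* Section II contains the geometric results. Sections III and IV apply them to finite and infinite horizon problems. Section V treats unstable systems and gives an example. Three proofs are deferred to the Appendix.

### Notation and definitions

We write $\mathbb I$ for the identity, $|\cdot|$ for the Euclidean norm, and $\mathbb S^k_+$ and $\mathbb S^k_{++}$ for the positive semidefinite and positive definite matrices. For $M\in\mathbb S^k_+$ let $\mathcal E(M):=\{w: w^\top Mw<1\}$. We put $y_{<t}:=(y_0,\dots,y_{t-1})$. The Fourier transform of a sequence $w$ is $\hat w$, and integrals over frequency use the measure $d\omega/2\pi$.

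## II. Tolerable ellipsoids and causal splitting

A *policy* selects each $u_t$ as a Borel function of $y_{<t}$, and $\Pi$ is the set of all policies. State feedback is the case $D=A$, $E=C$. Let $\eta_t(w)$ be the *purified output*, that is, the value of $y_t$ when all inputs are zero. It is linear in $w$. Policies are the same as rules that select $u_t$ as a Borel function of $\eta_{<t}$ [6, Proposition II.1]. We therefore regard the input as a function $u(w)$, and call a policy *odd* if $u(-w)=-u(w)$.

**Assumption II.1** (Constraints). *The set $\mathbb X\subseteq\mathbb R^{n+p}$ is a closed convex neighbourhood of the origin with $\mathbb X=-\mathbb X$. Its projection onto the input space is bounded.*

This assumption holds throughout. The *failure time* is $\tau:=\inf\{t\ge0:(x_t,u_t)\notin\mathbb X\}$. For a given policy, whether $\tau\le N$ is determined by $w=(w_0,\dots,w_{N-1})\in\mathbb R^{Nd}$.

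Let $\Omega$ be a finite set of disturbance sequences, and let $\mathcal F_t$ be its partition according to the value of $\eta_{<t}$. A function on $\Omega$ is $\mathcal F_t$-measurable if it is constant on the cells of $\mathcal F_t$. An *input assignment* on $\Omega$ is a family of $\mathcal F_t$-measurable maps $u_t:\Omega\to\mathbb R^p$.

**Definition II.1** (Tolerable ellipsoids). *The set $\mathcal M_N$ consists of all $M\in\mathbb S^{Nd}_+$ such that every finite $\Omega\subset\mathcal E(M)$ has an input assignment with $\tau>N$ on $\Omega$.*

The set $\mathcal M_N$ contains all large multiples of $\mathbb I$, and with $M$ it contains every $M'\succeq M$. It is closed, because a finite subset of $\mathcal E(M)$ lies in $\mathcal E(M')$ for all $M'$ near $M$. Nothing is lost by testing only finite sets.

**Lemma II.1** (From scenarios to policies).

*(i) If $M\in\mathcal M_N$, then some odd policy achieves $\tau>N$ on $\mathcal E(M)$.*

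*(ii) Let $Q$ be a quadratic form on finitely supported sequences whose restriction to the first $N$ steps belongs to $\mathcal M_N$ for every $N$. Then some odd policy achieves $\tau=\infty$ whenever $Q(w)<1$.*

*Proof:* See the Appendix. ∎

The main tool is the following lemma. Its proof uses the Haar bases adapted to a general measure [4]. In the rest of this section, $\alpha_1,\dots,\alpha_k$ are positive and sum to one.

**Lemma II.2** (Causal change of measure). *Let $\lambda_1,\dots,\lambda_k$ be strictly positive measures on a finite set $\Omega$ with nested partitions $\mathcal F_t$. There are a strictly positive measure $\nu$ with $\nu(\Omega)\le\sum_i\alpha_i\lambda_i(\Omega)$ and linear operators $U_i$ on $\mathbb R^\Omega$ such that*

*(i) $\sum_i\alpha_iU_i=\mathbb I$;*

*(ii) for every $t$, each $U_i$ maps $\mathcal F_t$-measurable functions to $\mathcal F_t$-measurable functions;*

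*(iii) $\|U_if\|_{L^2(\lambda_i)}\le\|f\|_{L^2(\nu)}$ for all $f$ and $i$.*

*Proof:* Choose a binary tree of subsets with root $\Omega$ and singleton leaves, in which every cell of every $\mathcal F_t$ is a node. Let $\lambda$ be a strictly positive measure and $I$ a node with children $I',I''$. Let $h_I^\lambda$ equal $a$ on $I'$, $-b$ on $I''$ and zero elsewhere, where $a,b>0$ and

$$a^2=\frac1{\lambda(I')}-\frac1{\lambda(I)},\qquad b^2=\frac1{\lambda(I'')}-\frac1{\lambda(I)}.$$

Note that $ab=1/\lambda(I)$. Together with the constant $h_0^\lambda=\lambda(\Omega)^{-1/2}$, these functions form an orthonormal basis of $L^2(\lambda)$. The $\mathcal F_t$-measurable functions are spanned by $h^\lambda_0$ and those $h^\lambda_I$ for which $I$ strictly contains a cell of $\mathcal F_t$. This index set does not depend on $\lambda$.

We construct $\nu$ from the root downwards, maintaining

$$\nu(I)^{-1/2}\le\sum_i\alpha_i\lambda_i(I)^{-1/2}. \tag{1}$$

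Define $\nu(\Omega)$ by equality in (1). Jensen's inequality gives the stated bound on $\nu(\Omega)$.

Suppose that (1) holds at $I$. Let $a_i,b_i$ be the numbers defining $h_I^{\lambda_i}$, and put $\bar a=\sum_i\alpha_ia_i$ and $\bar b=\sum_i\alpha_ib_i$. By the Cauchy–Schwarz inequality and (1),

$$(\bar a\bar b)^{1/2}\ge\sum_i\alpha_i(a_ib_i)^{1/2}\ge\nu(I)^{-1/2}.$$

Hence $\theta_I^2\bar a\bar b=1/\nu(I)$ for some $\theta_I\in(0,1]$. Define

$$\frac1{\nu(I')}=\theta_I^2\bar a^2+\frac1{\nu(I)},\qquad \frac1{\nu(I'')}=\theta_I^2\bar b^2+\frac1{\nu(I)}.$$

These masses add up correctly, since

$$\nu(I')+\nu(I'')=\frac1{\theta_I^2\bar a(\bar a+\bar b)}+\frac1{\theta_I^2\bar b(\bar a+\bar b)}=\nu(I).$$

By (1) and the triangle inequality in $\mathbb R^2$,

$$\nu(I')^{-1/2}=\big|(\theta_I\bar a,\nu(I)^{-1/2})\big|\le\Big|\sum_i\alpha_i\big(a_i,\lambda_i(I)^{-1/2}\big)\Big|\le\sum_i\alpha_i\lambda_i(I')^{-1/2}.$$

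The same holds for $I''$, so (1) is maintained.

By construction, $h_0^\nu=\sum_i\alpha_ih_0^{\lambda_i}$ and $h_I^\nu=\theta_I\sum_i\alpha_ih_I^{\lambda_i}$. The operators defined by $U_ih_0^\nu=h_0^{\lambda_i}$ and $U_ih_I^\nu=\theta_Ih_I^{\lambda_i}$ therefore satisfy (i)–(iii). ∎

**Theorem II.1** (Causal splitting). *Let $M=\sum_i\alpha_iM_i$ with $M_i\in\mathbb S_+^{Nd}$, and let $\Omega\subset\mathcal E(M)$ be finite. There are maps $\phi_i:\Omega\to\mathcal E(M_i)$ such that $\sum_i\alpha_i\phi_i(w)=w$ and each $\eta_{<t}\circ\phi_i$ is $\mathcal F_t$-measurable.*

*Proof:* The families of maps $\phi_i:\Omega\to\mathbb R^{Nd}$ with the last two properties form a nonempty affine space. Suppose that none of them satisfies all the convex inequalities $\phi_i(w)^\top M_i\phi_i(w)<1$. By the theorem of the alternative [15, Theorem 21.1], there are measures $\lambda_i\ge0$ with $\sum_i\alpha_i\lambda_i(\Omega)=1$ such that every family in this space satisfies

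$$\sum_i\alpha_i\sum_{w\in\Omega}\lambda_i(w)\,\phi_i(w)^\top M_i\phi_i(w)\ge1.$$

Apply Lemma II.2 to the weights $\lambda_i(w)+\delta$, where $\delta>0$. Obtain $\phi_i$ by applying $U_i$ to each coordinate function $w\mapsto w^{(j)}$ on $\Omega$. For every linear functional $\ell$ we then have $\ell\circ\phi_i=U_i\ell$. By (i) and (ii), this family lies in the affine space. Applying (iii) to the coordinates of $M_i^{1/2}w$ gives

$$1\le\sum_i\alpha_i\sum_w\nu(w)\,w^\top M_iw=\sum_w\nu(w)\,w^\top Mw\le(1+\delta|\Omega|)\max_{w\in\Omega}w^\top Mw.$$

This is false for small $\delta$. ∎

**Theorem II.2** (Convexity). *The set $\mathcal M_N$ is convex.*

*Proof:* Let $M_i\in\mathcal M_N$, and take $M$, $\Omega$ and $\phi_i$ as in Theorem II.1. Let $u^i$ be an input assignment on $\phi_i(\Omega)$ with $\tau>N$. Then $u(w):=\sum_i\alpha_iu^i(\phi_i(w))$ is an input assignment on $\Omega$. By linearity, each of its trajectories is a convex combination of trajectories in $\mathbb X$. ∎

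This proof uses neither the symmetry of $\mathbb X$ nor the time invariance of $\mathcal S$.

**Remark II.1** (Linear splittings do not suffice). Take $N=3$, $d=1$ and $\eta_t=w_t$. Let $M_\pm=\mathbb I\pm\delta H$, where $H$ has ones next to the diagonal and zeros elsewhere. A linear causal splitting of $\mathcal E(\mathbb I)$ with equal weights has the form $\mathbb I\pm Y$, where $Y$ is lower triangular and $(\mathbb I\pm Y)^\top M_\pm(\mathbb I\pm Y)\preceq\mathbb I$. Adding the two inequalities gives $|Yw|\le2\delta|Hw|$. Taking $w=(1,0,-1)$ shows that $Y_{21}=0$. But since $Y=O(\delta)$, the two inequalities also give $Y+Y^\top=-\delta H+O(\delta^2)$. No such $Y$ exists for small $\delta>0$.

## III. Finite horizon control over all policies

For $\Sigma\in\mathbb S^{Nd}_{++}$, let $\mathcal P(\Sigma)$ contain all distributions on $\mathbb R^{Nd}$ with mean zero and covariance $\Sigma$. The smallest risk that can be guaranteed is

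$$p_N(\Sigma):=\inf_{\pi\in\Pi}\ \sup_{\mathbb P\in\mathcal P(\Sigma)}\mathbb P(\tau\le N).$$

We use the classical duality theorem of Isii [8]: for a Borel set $\mathcal B$, the supremum of $\mathbb P(\mathcal B)$ over $\mathcal P(\Sigma)$ equals the infimum of $\mathbb E\,q(w)$ over all quadratic functions $q\ge 1_{\mathcal B}$.

**Theorem III.1** (Exact convex reformulation). *Under Assumption II.1,*

$$p_N(\Sigma)=\min\Big\{1,\ \min_{M\in\mathcal M_N}\operatorname{Tr}\{\Sigma M\}\Big\}, \tag{2}$$

*and the inner problem is convex. If $M$ solves it, then every policy with $\tau>N$ on $\mathcal E(M)$ is optimal.*

*Proof:* The inner problem is convex by Theorem II.2. It has a solution because $\mathcal M_N$ is closed and $\Sigma\succ0$. For $M\in\mathcal M_N$, Lemma II.1 provides a policy with $\tau>N$ on $\mathcal E(M)$, and any such policy satisfies

$$\mathbb P(\tau\le N)\le\mathbb P(w^\top Mw\ge1)\le\operatorname{Tr}\{\Sigma M\}.$$

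Conversely, fix a policy $u$ and a quadratic $q\ge1_{\{\tau\le N\}}$ with $\mathbb Eq<1$. Since $q\ge0$, we can write $q(w)=(w-c)^\top M(w-c)+q_0$ with $M\succeq0$ and $0\le q_0<1$. Put $M'=M/(1-q_0)$. If $w\in\mathcal E(M')$, then $q(c\pm w)<1$, so neither $c+w$ nor $c-w$ causes failure. As $\mathbb X$ is convex and symmetric, the policy

$$w\mapsto\tfrac12\big(u(c+w)-u(c-w)\big)$$

achieves $\tau>N$ on $\mathcal E(M')$. Thus $M'\in\mathcal M_N$, and $\operatorname{Tr}\{\Sigma M'\}\le(\mathbb Eq-q_0)/(1-q_0)\le\mathbb Eq$. Isii's theorem completes the proof. ∎

Testing whether $M\in\mathcal M_N$ is a worst-case control problem with a fixed ellipsoid. Because $\mathcal M_N$ is convex, oracle methods [5] turn any such test into a global solution method for (2). Convexity also settles the case in which the covariance is itself uncertain.

**Corollary III.1** (Least favourable covariance). *If $\mathcal C\subset\mathbb S^{Nd}_{++}$ is compact and convex, then*

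$$\min_{\pi\in\Pi}\ \sup_{\Sigma\in\mathcal C}\ \sup_{\mathbb P\in\mathcal P(\Sigma)}\mathbb P(\tau\le N)=\max_{\Sigma\in\mathcal C}\,p_N(\Sigma).$$

*Proof:* By Theorem II.2 and the minimax theorem [3], $\operatorname{Tr}\{\Sigma M\}$ has a saddle point $(M^\star,\Sigma^\star)$ on $\mathcal M_N\times\mathcal C$. The policy associated with $M^\star$ guarantees $p_N(\Sigma^\star)$ for every $\Sigma\in\mathcal C$, and no policy does better at $\Sigma^\star$. ∎

## IV. Infinite horizon control over all policies

We now use the disturbance model of [19]. Let $\mathcal P_\infty(\sigma)$ contain all laws with $\mathbb Ew_t=0$ and $\mathbb E\,w_sw_t^\top=\sigma^2\delta_{st}\mathbb I$. Independence is not assumed.

**Assumption IV.1.** *The pair $(A,B)$ is stabilisable and the pair $(D,A)$ is detectable.*

A *multiplier* is a sequence $m=(m_j)_{j\in\mathbb Z}$ of $d\times d$ matrices whose block Toeplitz matrices $[m]_N:=(m_{s-t})_{0\le s,t<N}$ all lie in $\mathbb S_+^{Nd}$. As in the theory of integral quadratic constraints [11], it defines a shift-invariant seminorm by $\|w\|_m^2:=\sum_{s,t}w_s^\top m_{s-t}w_t$. This seminorm is continuous on $\ell_1(\mathbb Z)$. By Herglotz's theorem, $m$ is the Fourier transform of a positive semidefinite matrix measure of total mass $m_0$. Hence, for $w^j\in\ell_1$,

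$$\sum_j\hat w^j(\omega)\hat w^j(\omega)^*\preceq\mathbb I\ \text{ for all }\omega\quad\Longrightarrow\quad\sum_j\|w^j\|_m^2\le\operatorname{Tr}m_0. \tag{3}$$

Consider the convex problem

$$\rho^\star:=\inf\{\operatorname{Tr}m_0:\ [m]_N\in\mathcal M_N\text{ for all }N\}. \tag{4}$$

**Theorem IV.1** (Optimal failure rate). *Under Assumptions II.1 and IV.1, $\rho^\star$ is finite and is attained by a multiplier $m$. Moreover:*

*(i) There is an odd policy $\pi^\star$ with $\tau=\infty$ for every $w\in\ell_1$ with $\|w\|_m<1$. For all $N$ and $\sigma$ it satisfies*

$$\sup_{\mathbb P\in\mathcal P_\infty(\sigma)}\mathbb P(\tau\le N)\le\rho^\star\sigma^2N.$$

*(ii) There are numbers $\rho_N\le\rho^\star$ with $\rho_N\to\rho^\star$ such that, for all $N$ and $\sigma$,*

$$\min_{\pi\in\Pi}\ \sup_{\mathbb P\in\mathcal P_\infty(\sigma)}\mathbb P(\tau\le N)=\min\{1,\rho_N\sigma^2N\}.$$

*Proof:* A stabilizing linear controller has finite gain from $\ell_2$ to $\ell_\infty$. Hence $m_j=c\,\delta_{j0}\mathbb I$ is feasible in (4) for large $c$. Define $N\rho_N:=\min_{M\in\mathcal M_N}\operatorname{Tr}M$. Then $\rho_N\le\rho^\star$, and the formula in (ii) is Theorem III.1.

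Let $K\ge N$, and let $M\in\mathcal M_K$ have trace $K\rho_K$. Extend its blocks $M_{s,t}$ by zero to all integer indices, and put

$$M^{[k]}:=(M_{k+s,k+t})_{0\le s,t<N}\succeq0.$$

We claim that $M^{[k]}\in\mathcal M_N$ for $0\le k\le K-N$. Apply the odd policy for $M$ to disturbances supported on $[k,k+N)$. Oddness forces $u_t=0$ for $t\le k$, so $x_k=0$. From time $k$ onwards the policy therefore acts as a policy for $\mathcal S$ that achieves $\tau>N$ on $\mathcal E(M^{[k]})$.

Define $m^K_j:=K^{-1}\sum_sM_{s+j,s}$. This is a multiplier with $\operatorname{Tr}m_0^K=\rho_K$, and

$$\frac{K}{K-N+1}[m^K]_N=\frac1{K-N+1}\sum_{k\in\mathbb Z}M^{[k]}\succeq\frac1{K-N+1}\sum_{k=0}^{K-N}M^{[k]}.$$

By Theorem II.2 the right-hand side lies in $\mathcal M_N$, and hence so does the left-hand side.

All entries of $m^K$ are bounded in modulus by $\rho^\star$. Choose a subsequence along which $\rho_K$ tends to its lower limit and every $m_j^K$ converges to some $m_j$. Each $\mathcal M_N$ is closed, so $m$ is feasible in (4), with $\operatorname{Tr}m_0=\liminf_K\rho_K$. Thus $m$ is optimal and $\rho_K\to\rho^\star$.

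Let $\pi^\star$ be given by Lemma II.1(ii). Its guarantee extends to $w\in\ell_1$ by causality, because long truncations of $w$ also have seminorm below one. The probability bound is Markov's inequality for $w^\top[m]_Nw$. ∎

If $\rho^\star>0$, the risk of $\pi^\star$ is within a factor $\rho^\star/\rho_N\to1$ of the optimum, uniformly in $\sigma$. The longest mission that can be certified at risk $\epsilon\in(0,1)$ is then asymptotic to $\epsilon/(\rho^\star\sigma^2)$ as $\sigma\to0$.

For comparison, we compute the failure rate of a linear controller. Let $\mathcal L$ be the convex hull of $\{qq^\top:q\in\mathbb X^\circ\}$, where $\mathbb X^\circ$ is the polar set.

**Proposition IV.1** (Linear controllers). *Fix an internally stabilizing linear time-invariant controller, with rational closed-loop transfer function $G$ from $w$ to $(x,u)$. Then $\sup_{\mathbb P\in\mathcal P_\infty(\sigma)}\mathbb P(\tau\le N)=\min\{1,\rho_N(G)\sigma^2N\}$, where*

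$$\lim_{N\to\infty}\rho_N(G)=\rho(G):=\max_{\Lambda\in\mathcal L}\Big(\int\operatorname{Tr}\,(G^*\Lambda G)^{1/2}\Big)^2. \tag{5}$$

*Here $\mathbb X$ need not bound the input.*

*Proof:* See the Appendix. ∎

For a single constraint $|q^\top(x,u)|\le1$, the exact rate is thus the squared $\mathcal H_1$ norm of $q^\top G$. Adding stagewise Chebyshev bounds gives the squared $\mathcal H_2$ norm instead. Chebyshev bounds for entire trajectories go back to Whittle [23], and the factorization behind (5) also occurs in differentially private filtering [10].

## V. Unstable systems with bounded inputs

### A. A separation principle

A large enough disturbance drives an unstable system with bounded inputs beyond recovery. To isolate this cause of failure, we take $\mathbb X=\{|x|\le R\}\times\mathbb U$, where $\mathbb U$ is a compact, convex, symmetric neighbourhood of the origin. The optimal rate $\rho^\star(R)$ is nonincreasing in $R$, and we study

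$$\rho_{\rm sat}:=\lim_{R\to\infty}\rho^\star(R).$$

**Assumption V.1** (Regularity). *We have $A=\operatorname{diag}(A_u,A_s)$, where the eigenvalues of $A_u\in\mathbb R^{n_u\times n_u}$ lie strictly outside the unit circle and those of $A_s$ strictly inside. The matrix $E$ has full row rank, and so does $\left(\begin{smallmatrix}A-\lambda\mathbb I&C\\D&E\end{smallmatrix}\right)$ for all $|\lambda|\ge1$.*

Under Assumptions IV.1 and V.1 the steady state Kalman filter exists [9]. We write it as

$$\hat x_{t+1}=A\hat x_t+Bu_t+Se_t,\qquad y_t=D\hat x_t+We_t,\qquad\hat x_0=0, \tag{6}$$

where $W$ is invertible and $e$ is the normalized innovation. Whatever the inputs are, $x-\hat x$ and $e=\Theta w$ are outputs of stable causal filters driven by $w$, and $\Theta\Theta^*=\mathbb I$ on the unit circle. By the rank conditions, $\Theta$ has full row rank on $|\lambda|\ge1$ and at infinity. It therefore has a stable causal right inverse $\Theta^R$ [21].

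The unstable part of (6) reads

$$\hat x^u_{t+1}=A_u\hat x_t^u+B_uu_t+Le_t.$$

The pair $(A_u,L)$ is controllable because $A-SW^{-1}D$ is stable. The null controllable region [7] is the compact set

$$\mathcal N:=\Big\{\sum_{k\ge1}A_u^{-k}B_uu_k:\ u_k\in\mathbb U\Big\}.$$

Let $Z\succ0$ satisfy $A_uZA_u^\top\succeq Z$, and put $\Delta:=(A_uZA_u^\top-Z)^{1/2}$. We associate with $Z$ the deterministic game

$$\xi_{t+1}=A_u\xi_t+\Delta v_t+B_uu_t, \tag{7}$$

in which $u_t\in\mathbb U$ is chosen after $v_t$. Define $V^0:=1_{\mathcal N}$ and

$$V^{j+1}(\xi):=\min\Big\{V^0(\xi),\ \inf_v\Big[|v|^2+\max_{u\in\mathbb U}V^j(A_u\xi+\Delta v+B_uu)\Big]\Big\}.$$

These functions are upper semicontinuous and decrease to a limit $V_Z$. The limit is the energy, capped at one, that $v$ needs to force $\xi$ out of $\mathcal N$. Since $\mathbb U$ is compact, $V_Z$ satisfies

$$V\le1_{\mathcal N},\qquad V(\xi)\le|v|^2+\max_{u\in\mathbb U}V(A_u\xi+\Delta v+B_uu)\quad\text{for all }\xi,v. \tag{8}$$

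By induction on $j$, it is the largest upper semicontinuous solution of (8).

**Theorem V.1** (Separation). *Under Assumptions IV.1 and V.1,*

$$\rho_{\rm sat}=\inf\big\{\operatorname{Tr}\{L^\top Z^{-1}L\}:\ Z\succ0,\ A_uZA_u^\top\succeq Z,\ V_Z(0)=1\big\}. \tag{9}$$

*Let $Z$ be feasible in (9), put $F:=ZA_u^{-\top}Z^{-1}$, and let $V$ be an upper semicontinuous solution of (8) with $V(0)=1$. Consider the Kalman filter (6) followed by*

$$\zeta_{t+1}=F\zeta_t+Le_t,\quad\zeta_0=0,\qquad u_t\in\arg\max_{u\in\mathbb U}V(A_u\hat x^u_t-F\zeta_t+B_uu). \tag{10}$$

*There is a constant $c$ such that this controller satisfies*

$$\sup_{\mathbb P\in\mathcal P_\infty(\sigma)}\mathbb P(\tau\le N)\le\big(\operatorname{Tr}\{L^\top Z^{-1}L\}+cR^{-2}\big)\sigma^2N$$

*for all $N$, all $\sigma$ and all sufficiently large $R$.*

*Proof:* See the Appendix. ∎

The estimator is the ordinary Kalman filter, although the disturbance need be neither Gaussian nor independent. It does not depend on the constraints, and the noise model enters the remaining design only through $L$. When $\mathcal N$ is an ellipsoid, no dynamic programming is needed.

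**Corollary V.1** (Explicit solution). *Under the same assumptions, suppose that $\mathcal N=\{\xi:\xi^\top Z_0^{-1}\xi\le1\}$. Then $Z_0$ solves (9), and in (10) one may choose $u_t$ to minimize the $Z_0^{-1}$-weighted norm of $A_u\hat x^u_t-F\zeta_t+B_uu$. In particular, if $n_u=1$, $A_u=a$ and $\beta:=\max_{u\in\mathbb U}B_uu$, then*

$$\rho_{\rm sat}=(|a|-1)^2\,|L|^2/\beta^2.$$

*Proof:* Let $Z$ be feasible. By (8), for every $v$ with $\|v\|_2<1$ some input keeps the solution of (7) from $\xi_0=0$ bounded. This forces $\sum_{k\ge0}A_u^{-k-1}\Delta v_k\in\mathcal N$. Since $\sum_{k\ge1}A_u^{-k}\Delta^2(A_u^{-k})^\top=Z$, these points fill $\mathcal E(Z^{-1})$. Hence $Z\preceq Z_0$.

It remains to show that $Z_0$ is feasible. Choose coordinates in which $Z_0=\mathbb I$, and let $h$ be the support function of $B_u\mathbb U$. The identity $A_u\mathcal N=\mathcal N+B_u\mathbb U$ gives $|A_u^\top q|=1+h(q)$ for unit vectors $q$. In particular, $A_uA_u^\top\succeq\mathbb I$.

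We check (8) for $V(\xi)=\max\{1-|\xi|,0\}^2$. Only the case $s:=1-|\xi|>|v|$ needs an argument. Put $s'=(s^2-|v|^2)^{1/2}$. For every unit vector $q$,

$$q^\top(A_u\xi+\Delta v)+s'\le|A_u^\top q|\,|\xi|+(|\Delta q|^2+1)^{1/2}s=|A_u^\top q|=1+h(q).$$

So $A_u\xi+\Delta v$ lies within distance $1-s'$ of the symmetric set $B_u\mathbb U$. The maximum in (8) is therefore at least $s'^2=V(\xi)-|v|^2$. ∎

### B. An example

Let $x_{t+1}=ax_t+u_t+w_t$ with $a>1$, state feedback and $|u_t|\le1$, and let $R\to\infty$. Then $\hat x=x$, $e=w$ and $L=1$. The optimal rate is $(a-1)^2$, and it is attained by

$$u_t=-\operatorname{sat}(ax_t-\zeta_t/a),\qquad\zeta_{t+1}=\zeta_t/a+w_t.$$

Until the input first saturates we have $\zeta_t=x_t$ and $u_t=-(a-1/a)x_t$. This is the stabilizing gain of least input variance, which the variance-based approach of [19] selects when applied to the input constraint. After saturation, the controller steers $x$ back to the unsaturated trajectory $\zeta$. This structure is familiar from anti-windup design [18]. Here it attains the minimax rate.

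For a stabilizing linear controller, write $u=-\lambda f(\lambda)w$, where $\lambda$ is the delay. The achievable closed loops are the stable rational $f$ with $f(1/a)=a$, and (5) gives the rate $\|f\|_{\mathcal H_1}^2$. The inequality $|f(\lambda)|\le\|f\|_{\mathcal H_1}/(1-|\lambda|^2)$ [2] shows that $\|f\|_{\mathcal H_1}\ge a-1/a$. Equality holds when $f$ is a multiple of $(1-\lambda/a)^{-2}$. The minimum variance gain has $f=(a-1/a)/(1-\lambda/a)$, whose norm is given by an arithmetic-geometric mean (AGM).

| Controller | Failure rate | Ratio to optimum, $a=1.01$ |
|---|---|---|
| Minimum variance gain, sum of stagewise bounds | $a^2-1$ | 201 |
| Minimum variance gain, exact | $\big((a-1/a)/\mathrm{AGM}(1+1/a,\,1-1/a)\big)^2$ | 18.1 |
| Best linear time-invariant controller | $(a-1/a)^2$ | 3.96 |
| Best policy | $(a-1)^2$ | 1 |

TABLE I. Failure rates for the scalar example. As $a\downarrow1$, the first two ratios diverge and the third tends to 4.

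## VI. Conclusion

For zero-mean disturbances and symmetric convex constraints that bound the input, minimizing the worst-case probability of failure over all deterministic causal policies is a convex problem. For white disturbances and long missions, it reduces to robust control against one shift-invariant ellipsoid. For regular unstable systems with loose state bounds, finite-dimensional controllers built on the Kalman filter approach the optimal rate. Asymmetric constraints, several separate chance constraints, and finite-dimensional controllers under tight state constraints remain open.

## Appendix

### Proof of Lemma II.1

Let $\mathcal E$ be $\mathcal E(M)$ in case (i) and $\{Q<1\}$ in case (ii). Call an assignment *safe* if it achieves $\tau>N$, respectively $\tau=\infty$. All inputs allowed by $\mathbb X$ lie in a closed ball $\mathbb B$, and $\mathbb X$ is closed. Hence the safe assignments on a finite set form a compact set in the product topology. In case (ii), a finite subset of $\mathcal E$ has assignments with $\tau>N$ for all large $N$, and any limit of these is safe. In both cases, every finite subset of $\mathcal E$ thus has a safe assignment.

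A *history* is a pair $(\eta_{<t},u_{\le t})$, with $\eta_{<t}$ in the range of $w\mapsto\eta_{<t}(w)$ and with inputs in $\mathbb B$. Call it *good* if every finite set of sequences in $\mathcal E$ that produce $\eta_{<t}$ has a safe assignment beginning with $u_{\le t}$.

*Good histories can be extended.* Suppose that $t=0$ or that $(\eta_{<t-1},u_{<t})$ is good, and fix any continuation $\eta_{<t}$. Each nonempty finite $\Omega\subset\mathcal E$ that produces $\eta_{<t}$ has a safe assignment beginning with $u_{<t}$, and its next input is constant on $\Omega$. The possible values of that input form a nonempty compact set, which shrinks as $\Omega$ grows. Any $u_t\in\mathbb B$ common to all these sets gives a good history.

*Good histories form a closed set.* Let good histories $(\eta^k_{<t},u^k_{\le t})$ converge to $(\eta_{<t},u_{\le t})$, and let a finite $\Omega\subset\mathcal E$ produce $\eta_{<t}$. Choose $\delta^k\to0$, supported on $[0,t)$, with $\eta_{<t}(\delta^k)=\eta^k_{<t}-\eta_{<t}$. For large $k$ we have $\Omega+\delta^k\subset\mathcal E$, and translation does not change the partitions $\mathcal F_s$. A limit of the corresponding safe assignments is safe on $\Omega$ and begins with $u_{\le t}$.

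By [1, Proposition 7.33], a closed set with compact fibres in $\mathbb B$ admits a Borel selection. Selecting $u_t$ in this way at each time gives a policy that keeps the history good. Taking $\Omega=\{w\}$ shows that it is safe for every $w\in\mathcal E$. By symmetry and convexity, so is the odd policy $\frac12(u(w)-u(-w))$. ∎

### Proof of Proposition IV.1

Replace $\mathcal M_N$ by the set of $M$ for which the given controller achieves $\tau>N$ on $\mathcal E(M)$. This set is closed and is preserved when $M$ increases. It is convex because $\mathcal E(\sum_i\alpha_iM_i)\subseteq\bigcup_i\mathcal E(M_i)$. The symmetrization in Theorem III.1 and the shifts in Theorem IV.1 leave a linear time-invariant policy unchanged. Those proofs therefore give the stated formula, with

$$\lim_N\rho_N(G)=\min\big\{\operatorname{Tr}m_0:\ |q^\top(Gw)_t|\le\|w\|_m\ \text{ for all }q\in\mathbb X^\circ,\ t\in\mathbb Z,\ w\in\ell_1\big\}.$$

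Write $H_\Lambda:=G^*\Lambda G$, and let $\delta>0$.

*Lower bound.* Let $m$ be feasible, and let $\Lambda=\sum_j\alpha_jq_jq_j^\top\in\mathcal L$. Define $\hat w^j:=(H_\Lambda+\delta\mathbb I)^{-1/2}G^*q_j$. These functions are smooth, so $w^j\in\ell_1$, and $\sum_j\alpha_j\hat w^j\hat w^{j*}\preceq\mathbb I$. By (3) and Jensen's inequality,

$$(\operatorname{Tr}m_0)^{1/2}\ge\sum_j\alpha_jq_j^\top(Gw^j)_0=\int\operatorname{Tr}\{H_\Lambda(H_\Lambda+\delta\mathbb I)^{-1/2}\}.$$

Let $\delta\to0$ and maximize over $\Lambda$.

*Upper bound.* Let $\mu$ range over the continuous positive definite matrix functions with $\mu(-\omega)=\overline{\mu(\omega)}$. The function $\int\operatorname{Tr}\{\mu+H_\Lambda\mu^{-1}\}$ is convex in $\mu$ and linear in $\Lambda$. Taking $\mu=(H_\Lambda+\delta\mathbb I)^{1/2}$ with $\delta\to0$ shows that its infimum over $\mu$ is at most $2\rho(G)^{1/2}$. As $\mathcal L$ is compact, the minimax theorem [3] gives, for each $\delta$, a single $\mu$ with $c_1+c_2\le2\rho(G)^{1/2}+\delta$, where

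$$c_1:=\int\operatorname{Tr}\mu,\qquad c_2:=\max_{\Lambda\in\mathcal L}\int\operatorname{Tr}\{H_\Lambda\mu^{-1}\}.$$

By the Cauchy–Schwarz inequality, $|q^\top(Gw)_t|^2\le c_2\int\hat w^*\mu\hat w$. The multiplier with density $c_2\mu$ is therefore feasible, and its cost is $c_1c_2\le(\rho(G)^{1/2}+\delta/2)^2$. ∎

### Proof of Theorem V.1

*Performance of the controller.* A Borel maximizer in (10) exists by [1, Proposition 7.33]. Put $\xi_t:=\hat x_t^u-\zeta_t$ and $v_t:=\Delta A_u^{-\top}Z^{-1}\zeta_t$. Then $\Delta v_t=(A_u-F)\zeta_t$, so

$$\xi_{t+1}=A_u\hat x^u_t-F\zeta_t+B_uu_t=A_u\xi_t+\Delta v_t+B_uu_t.$$

By (8) and (10), $V(\xi_t)\ge1-\sum_{k<t}|v_k|^2$.

The matrix $F$ is stable, and $|v_t|^2=\zeta_t^\top(Z^{-1}-F^\top Z^{-1}F)\zeta_t$. A telescoping sum shows that the filter $e\mapsto v$ has squared $\mathcal H_2$ norm $\operatorname{Tr}\{L^\top Z^{-1}L\}$. Since $\Theta\Theta^*=\mathbb I$, so does $w\mapsto v$. Hence $\|w\|_m^2:=\|v\|_2^2+\delta\|w\|_2^2$ defines a multiplier with

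$$\operatorname{Tr}m_0=\operatorname{Tr}\{L^\top Z^{-1}L\}+\delta d.$$

If $\|w\|_m<1$, then $V(\xi_t)>0$, so $\xi_t\in\mathcal N$ for all $t$. The signals $\zeta$ and $x-\hat x$ and the stable part of $x$ are outputs of stable filters driven by $w$ and the bounded input. Thus $|x_t|\le c_1+c_2\delta^{-1/2}$ for positive constants $c_1,c_2$ independent of $\delta$. For $R\ge2c_1$, the choice $\delta=(2c_2/R)^2$ gives $\tau=\infty$. Markov's inequality now yields the stated bound. In particular, $\rho_{\rm sat}$ is at most the infimum in (9).

*Converse.* Fix $R$ and $\delta>0$, and take $m$ and $\pi^\star$ from Theorem IV.1. It suffices to construct a feasible $Z$ of cost at most $\rho^\star(R)+\delta r$. The construction uses the Wold decomposition of a shift.

*Step 1: the matrix $Z$.* Let $\mathcal H$ be the Hilbert space obtained by completing the finitely supported sequences $e=(e_0,e_1,\dots)$ in the norm

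$$\|e\|_{\mathcal H}^2:=\|\Theta^*e\|_m^2+\delta\|e\|_2^2.$$

The right shift $\mathsf T$ is an isometry of $\mathcal H$. The map $\Gamma e:=\sum_{k\ge0}A_u^{-k}Le_k$ is bounded and satisfies $A_u\Gamma\mathsf T=\Gamma$. By controllability, it maps the finitely supported sequences onto $\mathbb R^{n_u}$. Hence $Z:=\Gamma\Gamma^*\succ0$, and

$$A_uZA_u^\top-Z=A_u\Gamma(\mathbb I-\mathsf T\mathsf T^*)\Gamma^*A_u^\top\succeq0.$$

Let $\iota_1,\dots,\iota_r$ be the unit impulses at time zero, so that the vectors $\Gamma\iota_i$ are the columns of $L$. The operator $\Gamma^*Z^{-1}\Gamma$ is an orthogonal projection. Using (3) and $\Theta^*\Theta\preceq\mathbb I$, we obtain

$$\operatorname{Tr}\{L^\top Z^{-1}L\}\le\sum_i\|\iota_i\|_{\mathcal H}^2\le\rho^\star(R)+\delta r.$$

It remains to prove that $V^j(0)\ge\gamma^2$ for every $j$ and every $\gamma\in(0,1)$. Fix $j$ and $\gamma$.

*Step 2: turning moves of the game into disturbances.* Let $J:=(\mathbb I-\mathsf T\mathsf T^*)\Gamma^*A_u^\top\Delta^\dagger$, where $\Delta^\dagger$ is the pseudoinverse. Then $J$ is a contraction into $\ker\mathsf T^*$, and $A_u\Gamma J=\Delta$. The spaces $\mathsf T^k\ker\mathsf T^*$ are mutually orthogonal. Therefore, for $v=(v_0,\dots,v_{j-1})$,

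$$\Big\|\sum_k\mathsf T^kJv_k\Big\|_{\mathcal H}\le\|v\|_2.$$

We can approximate $J$ arbitrarily well by a linear map $J'$ with finitely supported values and $\Gamma J'=\Gamma J$. To do so, correct any finitely supported approximation with a right inverse of $\Gamma$ that has finitely supported values. Choose $J'$ so that $e(v):=\sum_k\mathsf T^kJ'v_k$ satisfies $\|e(v)\|_{\mathcal H}<1$ on the compact set $\|v\|_2\le\gamma$.

Let $w'$ be the restriction of $\Theta^*e(v)$ to times $t\ge-K$, and put

$$w(v):=w'+\Theta^R\big(e(v)-\Theta w'\big).$$

This sequence vanishes before time $-K$ and satisfies $\Theta w(v)=e(v)$ exactly. As $K\to\infty$ it converges in $\ell_1$ to $\Theta^*e(v)$, uniformly over $\|v\|_2\le\gamma$. For large $K$ we thus have $\|w(v)\|_m<1$ for all such $v$.

*Step 3: turning $\pi^\star$ into a strategy.* Start the system, the filter (6) and $\pi^\star$ at time $-K$, and apply $w(v)$. The inputs stay in $\mathbb U$, and $x$ stays bounded. Hence $\hat x$ stays bounded too.

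By (6), $\eta_{\le t}$ is a linear function of $e_{\le t}$. The sequence $e(v)$ vanishes at negative times and depends causally on $v$. Since $\pi^\star$ is odd, it follows that $u_t=0$ for $t\le0$, that $\hat x_0=0$, and that $u_{t+1}$ depends only on $v_0,\dots,v_t$. Extending $v$ by zeros, we see that

$$\xi_0=0,\qquad\xi_{t+1}=A_u\xi_t+\Delta v_t+B_uu_{t+1}$$

is generated by a legitimate strategy in the game (7). For $t\ge j$ beyond the support of $e(v)$,

$$\hat x^u_{t+1}=\sum_{s=1}^tA_u^{t-s}B_uu_s+A_u^t\Gamma e(v)=\sum_{s=1}^tA_u^{t-s}B_uu_s+\sum_{k<j}A_u^{t-1-k}\Delta v_k=\xi_t.$$

Thus $\xi$ is bounded. If $v$ vanishes from time $t$ onwards, boundedness forces

$$\xi_t=-\sum_{k\ge1}A_u^{-k}B_uu_{t+k}\in\mathcal N.$$

But $\xi_t$ depends only on $v_{<t}$, and truncation does not increase $\|v\|_2$. So $\xi_t\in\mathcal N$ for all $t$ whenever $\|v\|_2\le\gamma$.

Suppose now that $V^j(0)<\gamma^2$. By the recursion defining $V^j$, we can choose $v_0,\dots,v_{j-1}$ successively against this strategy so that

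$$\sum_{k<t}|v_k|^2+V^{j-t}(\xi_t)<\gamma^2,\qquad t=0,\dots,j.$$

Indeed, at each step $\xi_t\in\mathcal N$, so the minimum in the recursion is given by its second term. At $t=j$ we obtain $\|v\|_2<\gamma$ and $\xi_j\notin\mathcal N$, a contradiction. Hence $V_Z(0)=1$. ∎
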